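# PARTIAL REGULARITY OF SOLUTIONS TO THE BASIC PROBLEM IN THE CALCULUS OF VARIATIONS WITHOUT CONVEXITY OR A LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Clarke and Vinter proved that a minimizer of $\int_a^b L(t,x,\dot x)\,dt$ is locally Lipschitz on an open set of full measure, provided that $L$ is coercive, locally bounded, measurable in $t$, convex in the velocity, and locally Lipschitz in the state and velocity. We retain coercivity, measurability and a form of local boundedness, and discard convexity. The regularity of $L$ is described by a modulus of continuity $\omega$ in the state, the exponent $q$ of integrability in $t$ of the associated constant, and a modulus of semiconcavity $\sigma$ in the velocity.

We give a necessary and sufficient condition on $(q,\omega,\sigma)$ for the conclusion to hold for all such Lagrangians, in any dimension. For $\omega(h)=h^\alpha$, $0<\alpha<1$, the condition is
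$$\alpha q>1\quad\text{and}\quad\int_0^{1/2}\frac{\sigma(\delta)}{\delta\log(1/\delta)}\,d\delta<\infty .$$
When the condition fails, some minimizer is Lipschitz on no interval. In the absence of smoothness in the velocity, no modulus in the state weaker than the Lipschitz one suffices, even for continuous, strictly convex Lagrangians.

**1. Introduction.** Let (P) be the problem of minimizing
$$J(x):=\int_a^b L(t,x(t),\dot x(t))\,dt$$
over the arcs (absolutely continuous functions) $x:[a,b]\to R^n$ with prescribed endpoints. Its solutions can have unbounded derivative even when $L$ is smooth, superlinear and satisfies $L_{vv}>0$ (Ball and Mizel [2]). For such $L$ and $n=1$, Tonelli [20] had shown that this behaviour is confined to a closed null set, and Davie [10] proved that every closed null set occurs.

Clarke and Vinter [7, Theorem 2.1] extended Tonelli's theorem to all $n$. Their Lagrangians are superlinear, locally bounded, measurable in $t$, convex in $v$, and locally Lipschitz in $(x,v)$ uniformly in $t$. Later work has taken two directions.

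The first keeps a Lipschitz condition in $x$. Csörnyei, Kirchheim, O'Neil, Preiss and Winter [8] treat scalar problems under such a condition. Ferriero [11, 12] allows the Lipschitz constant to be a summable function of $t$, and in [12] also treats Lagrangians with symmetries. The second direction is due to Sychev [19], who for $n=1$ assumes ellipticity and local Hölder continuity in all three variables; see [15] for singular ellipticity and [17] for obstacles. On the negative side, Gratwick and Preiss [14] showed that continuity of $L$ is not enough, and Gratwick [13] found a continuous Lagrangian with a nowhere locally Lipschitz minimizer.

How much regularity in $x$ does the theorem need if, as in [7], $L$ is only measurable in $t$ and no ellipticity is assumed? We shall see that this is governed by the smoothness of $L$ in $v$, and that convexity plays no part.

Our first aim is a sufficient condition, called (T) below (Theorem 2.1). It covers coercive, locally bounded, nonconvex vector problems in which $L$ is measurable in $t$, Hölder in $x$ and $C^{1,\beta}$ in $v$, locally uniformly and with arbitrary positive exponents. If $L$ is Lipschitz in $x$ with a summable constant, it need not even be continuous in $v$. We obtain local Lipschitz continuity on an open set of full measure, together with the Weierstrass condition for a continuous multiplier. This contains the regularity assertions of [7, Theorem 2.1].

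Our second aim is to show that (T) is necessary in the class considered. Whenever it fails, there is a uniformly convex Lagrangian, measurable in $t$, with a minimizer that is Lipschitz on no interval (Theorem 3.1). A second construction (Theorem 3.2) gives, for every non-Lipschitz modulus in $x$, a continuous, strictly convex example which is not smooth in $v$. This example can be locally Hölder in all variables with every exponent below one. Thus the ellipticity in Sychev's theorem cannot be reduced to strict convexity.

Finally, §4 transfers the positive result to superlinear, locally bounded Lagrangians whose modulus of continuity is in $t$ and which are only Borel in $x$.

We close this introduction with the hypotheses and the sources of the method. Velocities range over a nonempty open convex set $V\subset R^n$; the main case is $V=R^n$. The function $L$ is real-valued on $[a,b]\times R^n\times V$ and equals $+\infty$ for $v\notin V$. Let $1\le q\le\infty$, with conjugate exponent $q'$. Let $\omega$ and $\sigma$ be positive, nondecreasing, concave functions on $(0,\infty)$, with $\omega(0)=\omega(0+)=0$. We allow $\sigma(0+)>0$. The function
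$$\kappa(h):=\omega(h)/h$$
is nonincreasing. Below, $B$ denotes a bounded subset of $R^n$, $K$ denotes a compact subset of $V$, and $t$ ranges over $[a,b]$.

- (H1) $L$ is Lebesgue $\times$ Borel measurable in $(t,(x,v))$. For some $v_0\in V$, the function $L(\cdot,0,v_0)$ is summable and $L^0(t,x,v):=L(t,x,v)-L(t,x,v_0)$ is bounded on each set $[a,b]\times B\times K$.

- (H2) For each $B$ and $K$ there is $k\in L^q(a,b)$ such that
$$|L(t,x,v)-L(t,y,v)|\le k(t)\,\omega(|x-y|)\qquad(x,y\in B,\ v\in K).$$

- (H3) For each $B$ and each $N>0$ there is $K$ such that $L^0(t,x,v)\ge N(1+|v|)$ for $x\in B$, $v\in V\setminus K$.

- (H4) For each $B$ and $K$ there are $C,\delta_0>0$ such that, for $x\in B$, $v\in K$ and $0<|\xi|\le\delta_0$,
$$L(t,x,v+\xi)+L(t,x,v-\xi)-2L(t,x,v)\le C|\xi|\,\sigma(|\xi|).$$

For $V=R^n$, (H3) is superlinear growth. (H4) holds if $L_v$ has modulus of continuity $C\sigma$ in $v$, locally uniformly. It holds with $\sigma\equiv1$ if $L$ is locally uniformly Lipschitz in $v$. The condition on $(q,\omega,\sigma)$ is the following.

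- (T) Either $\kappa$ is bounded, or $q>1$ and there are positive numbers $h_0\ge h_1\ge\cdots$ tending to zero, and positive numbers $r_1,r_2,\dots$, such that
$$\sum_{j\ge1}\Big[\sigma\Big(\frac{h_{j-1}}{r_j}\Big)+r_j\,\kappa(h_j)^{q'}\Big]<\infty.\tag{1.1}$$

Explicit forms of (T) are given in §3.3. We assume coercivity throughout, and we do not claim to subsume results which dispense with it, or those of [15].

The plan of solving an auxiliary problem on a short interval, and then showing that the given minimizer solves it too, is that of Clarke and Vinter [7]. Their use of an adjoint equation is not available here. We replace it by a comparison of averages in the manner of Campanato and Spanne [18], along the scales provided by (1.1). That convexification preserves smoothness is a known principle (see [16]), and the removal of convexity by Lyapunov's theorem is classical (see [5]). In the examples, the ideas of penalizing the distance to a given graph and of placing singularities along a dense sequence come from [14].

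## 2. The regularity theorem.

2.1. *Statement of the result.* Under (H1)–(H3), $J(y)$ is well defined in $(-\infty,+\infty]$ for every arc $y$. We call $x$ a *local solution* if $J(x)<\infty$ and, for some $\varepsilon_0>0$, $J(x)\le J(y)$ for all arcs $y$ with the same endpoints and $\|\dot y-\dot x\|_1<\varepsilon_0$. This includes global and strong local minimizers of finite cost. Since $L$ need not be convex, we make no assertion about existence.

**THEOREM 2.1.** *Assume* (H1)–(H3) *and* (T). *If $\kappa$ is unbounded, assume also* (H4). *Let $x$ be a local solution, and let $\tau\in[a,b]$ be such that*
$$\frac{x(t_i)-x(s_i)}{t_i-s_i}\to z\in V\tag{2.1}$$
*for some $s_i\le\tau\le t_i$ in $[a,b]$ with $0<t_i-s_i\to0$. Then:*

(i) *There are an interval $I$, which is a neighbourhood of $\tau$ in $[a,b]$, a compact set $K\subset V$ and a continuous function $p:I\to R^n$ such that, for almost every $t\in I$, one has $\dot x(t)\in K$ and*
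$$L(t,x(t),v)\ge L(t,x(t),\dot x(t))+p(t)\cdot(v-\dot x(t))\quad\text{for all }v\in V.\tag{2.2}$$
*If $\kappa$ is bounded, $p$ is an arc with $\dot p\in L^q$.*

(ii) *If moreover $L(t,x(t),v)$ is strictly convex in $v$ for each $t\in I$, and continuous in $t\in I$ for each $v\in V$, then $x$ is $C^1$ on $I$.*

(iii) *If, in the situation of* (ii), *$L$ is $C^m$ $(m\ge2)$ with $L_{vv}>0$ near each point $(t,x(t),\dot x(t))$, $t\in I$, then $x$ is $C^m$ on $I$.*

Since $\dot x(\tau)$ exists and lies in $V$ for almost every $\tau$, we obtain:

**COROLLARY 1.** *Under the hypotheses of the theorem, $x$ is locally Lipschitz on a relatively open subset of $[a,b]$ of full measure.*

Proposition 3.1(b) below gives the following special case.

**COROLLARY 2.** *Let $V=R^n$ and $0<\alpha,\beta\le1$. Let $L$ be measurable in $t$, bounded on bounded sets, and superlinear in $v$ uniformly for bounded $(t,x)$. Suppose that, uniformly on bounded sets, $L$ is $\alpha$-Hölder in $x$, and $L_v$ exists and is $\beta$-Hölder in $v$. Then the conclusions of Theorem 2.1 and Corollary 1 hold.*

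The hypotheses of [7] imply (H1)–(H3) with $V=R^n$, $q=\infty$ and $\omega(h)=h$, and (2.1) is then the condition imposed on $\tau$ there. In that setting, once $x$ is known to be Lipschitz on $I$, the Euler–Lagrange inclusion follows from [6], as in [7].

2.2. *Preliminary reductions.* We use two standard facts.

- *Lyapunov's theorem* [5]. If $f$ is a summable $R^m$-valued function on an interval $A$ and $0\le\lambda\le1$, then $\int_Ef=\lambda\int_Af$ for some measurable $E\subset A$.
- *Measurable projection and selection* [4, Chapter III]. A Lebesgue $\times$ Borel measurable subset of $A\times R^n$ has a Lebesgue measurable projection on $A$, over which it admits a measurable selection. In particular, suprema over $v$ of jointly measurable functions are measurable in $t$, and approximate maximizers can be chosen measurably.

Since $x$ is continuous, we may enlarge the intervals $[s_i,t_i]$ slightly, preserving (2.1), so that each is a neighbourhood of $\tau$ in $[a,b]$.

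We may take $\varepsilon_0\le1$. Let $\Pi$ be the nearest-point projection onto the closed ball of radius $\|x\|_\infty+1$ about the origin, and replace $L(t,y,v)$ by $L(t,\Pi y,v)$. This affects neither the local minimality of $x$ nor the conclusions. The hypotheses now hold with $B=R^n$. Moreover, $W(t,y):=L(t,y,v_0)$ satisfies $|W(t,y)|\le\gamma(t)$ for a summable function $\gamma$.

If $\kappa$ is bounded, then $\omega(h)\le\kappa(0+)h$, and we may assume that $\omega(h)=h$.

2.3. *An auxiliary Lagrangian.* Choose $\rho>0$ such that the closed ball $Z$ of centre $z$ and radius $\rho$ lies in $V$. By (H1) and (H3) there are $c_0,c_1\ge0$ with
$$L^0(t,y,v)\le c_0\quad(v\in Z),\qquad L^0(t,y,v)\ge|v|-c_1\quad(v\in V).$$
Put
$$c:=c_0+c_1+|z|+\rho,\qquad P:=2c/\rho+2,$$
$$H(t,y,p):=\sup_{v\in V}\{p\cdot v-L(t,y,v)\}.$$
By (H1) and (H3), $H$ is finite. It is convex in $p$.

Let $K\subset V$ be a compact convex set containing $Z$, $v_0$, and the set given by (H3) for $N=P(1+|v_0|)$. If $|p|\le P$ and $v\in V\setminus K$, then
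$$p\cdot v-L^0(t,y,v)\le-N\le p\cdot v_0-L^0(t,y,v_0).$$
Hence *for $|p|\le P$ the supremum defining $H$ may be taken over $K$.*

Choose a compact convex set $K_1\subset V$ whose interior contains $K$, and put $R:=\max_{K_1}|v|$. Define $H_1$ like $H$, but with the supremum over $K_1$. Then $H_1=H$ for $|p|\le P$. Let $k$ be given by (H2) for $K_1$. Finally, set
$$G(t,y,v):=\max_{|p|\le P}\{p\cdot v-H(t,y,p)\},$$
$$\Theta(t,v):=\big(\max\{|v|-R-|\dot x(t)|,\,0\}\big)^2,\qquad\Lambda:=G+\Theta .$$
These functions are finite for all $v\in R^n$. The term $\Theta$ vanishes for $v\in K_1$ and for $v=\dot x(t)$.

**PROPOSITION 2.1.** *The function $\Lambda$ has the following properties.*

(a) *It is measurable in $t$ and convex in $v$, $G$ is $P$-Lipschitz in $v$, and*
$$|\Lambda(t,y,v)-\Lambda(t,y',v)|\le k(t)\,\omega(|y-y'|).$$

(b) *$|v|-c_1+W(t,y)\le G(t,y,v)\le L(t,y,v)$. In particular $\Lambda(t,x,\dot x)\le L(t,x,\dot x)$ a.e.*

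(c) *If* (H4) *holds, there are $C,\delta_0>0$ such that, for all $(t,y,v)$, all $p\in\partial_v\Lambda(t,y,v)$ and $0<|\xi|\le\delta_0$,*
$$\Lambda(t,y,v+\xi)\le\Lambda(t,y,v)+p\cdot\xi+C|\xi|\,\sigma(|\xi|).$$

(d) *If $p\in\partial_v\Lambda(t,y,v)$ and $|p|<P$, then $v\in K$ and*
$$\Lambda(t,y,v)=p\cdot v-H(t,y,p)=\max_{\pi\in R^n}\{\pi\cdot v-H_1(t,y,\pi)\}.$$

PROOF. (a) For $|p|\le P$, the function $H$ is a supremum over $K$, so it inherits the estimate (H2). So does $G$. The maximum defining $G$ equals the supremum over a countable dense set, which gives measurability. The other assertions are immediate.

(b) We have $H\le c_1-W$ for $|p|\le1$, which gives the first inequality. The second follows from the definition of $H$.

In the rest of the proof we suppress $(t,y)$.

(c) Take $C$ and $\delta_0\le1$ from (H4) for $K_1$. Let $p_\pm$ attain the maxima defining $G(v\pm\xi)$, and let $\bar p:=(p_++p_-)/2$. For each $w\in K$ we have $H(p_\pm)\ge p_\pm\cdot(w\pm\xi)-L(w\pm\xi)$. Hence
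$$\begin{aligned}G(v+\xi)+G(v-\xi)&\le2\bar p\cdot(v-w)+L(w+\xi)+L(w-\xi)\\&\le2\bar p\cdot v-2[\bar p\cdot w-L(w)]+C|\xi|\sigma(|\xi|).\end{aligned}$$
Taking the infimum over $w\in K$ gives
$$G(v+\xi)+G(v-\xi)-2G(v)\le C|\xi|\sigma(|\xi|).$$
The function $\Theta(t,\cdot)$ is the squared distance to a ball, so its second difference is at most $2|\xi|^2\le2|\xi|\sigma(|\xi|)/\sigma(1)$. Thus $\Lambda$ satisfies the last displayed inequality with a larger $C$. Now use $\Lambda(v-\xi)\ge\Lambda(v)-p\cdot\xi$.

(d) For small $\eta$ we have $H(p+\eta)\le H(p)+\max_{w\in K}\eta\cdot w$. The nonempty set $\partial H(p)$ therefore lies in $K$, where $\Theta$ vanishes.

For every $w$ we have $G(w)-p\cdot w\ge-H(p)$. Since $|p|<P$, equality holds exactly when $w\in\partial H(p)$. Hence $w\mapsto\Lambda(w)-p\cdot w$ has minimum $-H(p)$, attained exactly on $\partial H(p)$. By hypothesis $v$ is a minimum point, so $v\in\partial H(p)\subset K$ and $\Lambda(v)=p\cdot v-H(p)$.

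Finally, $H_1=H$ near $p$. So $p$ is a local, and therefore a global, maximum point of the concave function $\pi\mapsto\pi\cdot v-H_1(\pi)$. $\square$

2.4. *The auxiliary problem.* For a compact interval $I\subset[a,b]$, let $(P_I)$ be the problem of minimizing $\int_I\Lambda(t,y,\dot y)\,dt$ over the arcs on $I$ which agree with $x$ at its endpoints. We write $p_A$ for the mean of a function $p$ over an interval $A$.

**LEMMA 2.1.** *$(P_I)$ has a solution, and its minimum is finite.*

PROOF. By Proposition 2.1(b), $x$ has finite cost and $\Lambda\ge\Theta-c_1-\gamma$. Along a minimizing sequence $y_m$, the integrals of $\Theta(t,\dot y_m)$ are therefore bounded. Since $|\dot y_m|\le R+|\dot x|+\Theta(t,\dot y_m)^{1/2}$, the derivatives are uniformly integrable. A subsequence converges uniformly to an arc $y$, with $\dot y_m\to\dot y$ weakly in $L^1$.

By Proposition 2.1(a), replacing $y_m$ by $y$ in the second argument of $\Lambda$ changes the cost by a quantity tending to zero. The functional $v\mapsto\int_I\Lambda(t,y,v)\,dt$ is convex on $L^1$, and lower semicontinuous by Fatou's lemma. It is thus weakly lower semicontinuous, so $y$ is a solution. $\square$

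The next lemma is the only place where (T) is used.

**LEMMA 2.2.** *If $|I|$ is sufficiently small, then for every solution $y$ of $(P_I)$ there is a continuous function $p:I\to R^n$ such that*
$$p(t)\in\partial_v\Lambda(t,y(t),\dot y(t))\ \text{ a.e.},\qquad|p(t)-p_I|\le1\ \text{ on }I.$$
*If $\kappa$ is bounded, $p$ is an arc with $|\dot p|\le k$.*

PROOF. The multifunction $\Gamma(t):=\partial_v\Lambda(t,y(t),\dot y(t))$ is measurable and has nonempty compact convex values. It is bounded by $P+2\Theta(t,\dot y)^{1/2}\in L^2(I)$. Let $u$ be an arc vanishing at the endpoints of $I$, with $\dot u\in L^2$. Minimality and Proposition 2.1(a) give
$$\int_I\big[\Lambda(t,y,\dot y+\dot u)-\Lambda(t,y,\dot y)+k\,\omega(|u|)\big]\,dt\ge0.\tag{2.3}$$

*Case 1: $\omega(h)=h$.* Replace $u$ by $\varepsilon u$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. By monotone convergence,
$$\int_I\Big[\max_{\pi\in\Gamma(t)}\pi\cdot\dot u+k|u|\Big]\,dt\ge0.\tag{2.4}$$
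The set $\mathcal S$ of measurable selections of $\Gamma$ is nonempty, convex and weakly compact in $L^2$. The set $\mathcal A$ of arcs $p$ with $|\dot p|\le k$ is convex and closed in $L^2$. If these sets were disjoint, some $\xi\in L^2$ would satisfy
$$\sup_{p\in\mathcal S}\int_Ip\cdot\xi\,dt<\inf_{p\in\mathcal A}\int_Ip\cdot\xi\,dt.$$
Since $\mathcal A$ contains all constants, $\int_I\xi=0$. Thus $\xi=\dot u$ for an arc $u$ as above. The left side equals $\int_I\max_{\Gamma(t)}\pi\cdot\dot u\,dt$. The right side equals $-\int_Ik|u|\,dt$, by integration by parts. This contradicts (2.4). Any $p\in\mathcal S\cap\mathcal A$ has the required properties once $\int_Ik\le1$.

*Case 2: $\kappa$ is unbounded.* Now (H4) and (1.1) hold. Let $p$ be a measurable selection of $\Gamma$.

Let $A,A'$ be subintervals of $I$, and let $E$ be the smallest interval containing both. Suppose that $h>0$ and $h/\min(|A|,|A'|)\le\delta\le\delta_0$. For a unit vector $e$, define $u$ by
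$$\dot u=h\big(1_{A'}/|A'|-1_A/|A|\big)e.$$
Then $u$ vanishes off $E$, and $|u|\le h$, $|\dot u|\le\delta$, $\int|\dot u|\le2h$. By (2.3) and Proposition 2.1(c),
$$0\le h\,e\cdot(p_{A'}-p_A)+2Ch\,\sigma(\delta)+\omega(h)\int_Ek\,dt.$$
Since $e$ is arbitrary,
$$|p_A-p_{A'}|\le2C\sigma(\delta)+\kappa(h)\int_Ek\,dt.\tag{2.5}$$

For $j\ge1$ put $\delta_j:=h_{j-1}/r_j$. By (1.1), $\delta_j\to0$. Also $\sum r_j<\infty$, because $\kappa(h_j)\ge\kappa(h_0)>0$. The quantities
$$\ell_m:=\sum_{j\ge m}r_j,\qquad e_m:=2C\sum_{j\ge m}\sigma(\delta_j)+\|k\|_q\Big(\sum_{j\ge m}r_j\kappa(h_j)^{q'}\Big)^{1/q'}$$
decrease to zero. For small $|I|$, define $N\ge2$ by $3\ell_N\le|I|<3\ell_{N-1}$. Then $N\to\infty$ as $|I|\to0$. We may therefore assume that $5e_{N-1}\le1$ and that $\delta_j\le\delta_0$ for $j\ge N$.

Let $I'$ be the left two-thirds of $I$. For $t\in I'$ and $j\ge N$, the interval
$$A_j=A_j(t):=[t+\ell_{j+1},\,t+\ell_j]$$
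lies in $I$ and has length $r_j$. Apply (2.5) to the adjacent intervals $A_j$ and $A_{j+1}$, with $h=h_j$ and $\delta=\max(\delta_j,\delta_{j+1})$. This is permitted because $h_j\le h_{j-1}$. Since $\kappa(h_j)\le\kappa(h_{j+1})$, we obtain
$$|p_{A_j}-p_{A_{j+1}}|\le\alpha_j+\alpha_{j+1},\qquad\alpha_j:=2C\sigma(\delta_j)+\kappa(h_j)\int_{A_j}k.$$
Hölder's inequality, applied to $k$ and $\sum_{j\ge m}\kappa(h_j)1_{A_j}$, gives $\sum_{j\ge m}\alpha_j\le e_m$ for all $m\ge N$ and $t\in I'$.

Consequently the continuous functions $t\mapsto p_{A_j(t)}$ converge uniformly on $I'$. They converge to $p$ in $L^1(I')$, by continuity of translation. So $p$ has a continuous representative on $I'$, and it satisfies
$$|p(t)-p_{A_N(t)}|\le2e_N.$$

Next apply (2.5) to $A_N(t)$ and $I$, with $h=h_{N-1}$ and $\delta=\delta_N$. Since $\ell_{N-1}\kappa(h_{N-1})^{q'}\le\sum_{j\ge N-1}r_j\kappa(h_j)^{q'}$, this gives
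$$|p_{A_N(t)}-p_I|\le2C\sigma(\delta_N)+\|k\|_q\,\kappa(h_{N-1})(3\ell_{N-1})^{1/q'}\le3e_{N-1}.$$
Hence $|p-p_I|\le5e_{N-1}\le1$ on $I'$. The reflected argument applies to the right two-thirds of $I$, and the two continuous representatives agree on the overlap. $\square$

2.5. *Completion of the proof.* Let $\Delta$ denote the mean of $\dot x$ over $I=[s_i,t_i]$. Fix $i$ so large that Lemma 2.2 applies and
$$|\Delta-z|\le\rho/2,\qquad\int_I(|\dot x|+R)\,dt<\varepsilon_0.\tag{2.6}$$
Let $y$ be any solution of $(P_I)$, and let $p$ be given by Lemma 2.2.

**LEMMA 2.3.** *One has $|p|<P$ on $I$. Hence Proposition 2.1(d) applies at $(t,y(t),\dot y(t))$ for almost every $t\in I$.*

PROOF. Choose a unit vector $e$ with $p_I\cdot e=|p_I|$, and put $v:=z+\rho e\in Z$. The subgradient inequality and Proposition 2.1(b) give
$$p(t)\cdot(v-\dot y)\le\Lambda(t,y,v)-\Lambda(t,y,\dot y)\le c_0+c_1-|\dot y|\quad\text{a.e.}$$
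Since $|p(t)-p_I|\le1$, it follows that $p_I\cdot(v-\dot y)\le c_0+c_1+|v|\le c$. Averaging over $I$ yields
$$\rho|p_I|+p_I\cdot(z-\Delta)\le c.$$
By (2.6), $|p_I|\le2c/\rho$. Thus $|p|\le P-1$. $\square$

**LEMMA 2.4.** $\displaystyle\int_IL(t,x,\dot x)\,dt\le\int_I\Lambda(t,y,\dot y)\,dt.$

PROOF. Let $A$ be a subinterval of $I$. For $\zeta\in K_1$ put
$$g(\zeta):=\inf\Big\{\int_AL(t,y(t),v(t))\,dt:\ v:A\to K_1\text{ measurable},\ v_A=\zeta\Big\}.$$
This function is finite by (H1). It is also convex. Indeed, given two competitors $v_1,v_2$, apply Lyapunov's theorem to $(v_1,v_2,L(t,y,v_1),L(t,y,v_2))$, and use $v_1$ on the resulting set and $v_2$ on its complement.

By Lemma 2.3, the mean $\zeta_0$ of $\dot y$ over $A$ lies in $K$, hence in the interior of $K_1$. So $g$ has a subgradient at $\zeta_0$, which we write as $|A|\pi$. For every measurable $v:A\to K_1$, the subgradient inequality gives
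$$g(\zeta_0)\le\int_A\big[\pi\cdot\dot y-\big(\pi\cdot v-L(t,y,v)\big)\big]\,dt.$$
Choose for $v$ measurable approximate maximizers in the definition of $H_1$. With Proposition 2.1(d), this yields
$$g(\zeta_0)\le\int_A[\pi\cdot\dot y-H_1(t,y,\pi)]\,dt\le\int_A\Lambda(t,y,\dot y)\,dt.$$

Now divide $I$ into $m$ equal intervals and apply this to each. We obtain an arc $y_m$ which agrees with $y$ at the division points, has $\dot y_m\in K_1$ a.e., and satisfies
$$\int_IL(t,y,\dot y_m)\,dt\le\int_I\Lambda(t,y,\dot y)\,dt+\frac1m.$$
Moreover $\|y_m-y\|_\infty\le2R|I|/m$. Extend $y_m$ by $x$ outside $I$. By (2.6), the local minimality of $x$ applies to this arc. Using (H2), we find
$$\int_IL(t,x,\dot x)\,dt\le\int_I\Lambda(t,y,\dot y)\,dt+\frac1m+\omega\Big(\frac{2R|I|}m\Big)\int_Ik\,dt.$$
Let $m\to\infty$. $\square$

Proposition 2.1(b) and Lemma 2.4 give
$$\int_I\Lambda(t,x,\dot x)\,dt\le\int_IL(t,x,\dot x)\,dt\le\min(P_I).$$
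So $x$ itself solves $(P_I)$, and $\Lambda(t,x,\dot x)=L(t,x,\dot x)$ a.e. on $I$. Apply Lemmas 2.2 and 2.3 with $y=x$. We obtain a continuous $p$ such that, almost everywhere on $I$,
$$\dot x\in K,\qquad L(t,x,\dot x)=p\cdot\dot x-H(t,x,p).$$
The last equality is (2.2). This proves (i).

Under the hypotheses of (ii), the function $(t,v)\mapsto L(t,x(t),v)$ is jointly continuous on $I\times V$, since pointwise convergence of convex functions on $V$ is locally uniform. The function $v\mapsto p(t)\cdot v-L(t,x(t),v)$ has a unique maximum point in $K$, and by compactness this point depends continuously on $t$. It equals $\dot x(t)$ a.e., which proves (ii).

In (iii), $x$ is a $C^1$ weak local minimizer of a Lagrangian which is smooth near the curve $(t,x,\dot x)$. It therefore satisfies the integrated Euler equation. The classical implicit function argument ([5, §2.6], [7, §2.4]) shows that it is $C^m$. $\square$

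## 3. Moduli for which regularity fails.

3.1. *Necessity of condition* (T).

**THEOREM 3.1.** *Suppose that $(q,\omega,\sigma)$ does not satisfy* (T). *For every $n$ there is a Lagrangian on $[0,1]\times R^n\times R^n$, satisfying* (H1)–(H4) *and with $L-|v|^2/2$ convex in $v$, for which* (P), *with suitable endpoints, has a solution that is Lipschitz on no interval.*

Thus (T) holds if and only if the conclusion of Corollary 1 holds for all Lagrangians satisfying (H1)–(H4).

Throughout this subsection (T) fails, so $\kappa$ is unbounded. Put
$$\bar\sigma(\delta):=\sigma(\min(\delta,1))+\delta,\qquad S(\xi):=\int_0^{|\xi|}\bar\sigma(\delta)\,d\delta .$$
The function $S$ is convex. By concavity, $\bar\sigma(\lambda\delta)\le\lambda\bar\sigma(\delta)$ for $\lambda\ge1$, and $S(\xi)\ge|\xi|\bar\sigma(|\xi|)/2$.

**LEMMA 3.1.** *There are nonnegative, measurable, locally bounded functions $\mu$ and $k$ on $(0,1]$, with $\mu(t)\le2/t$, such that*
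$$\frac{\int_\varepsilon^1\mu\,dt}{1+\|k\|_{L^q(\varepsilon,1)}}\to\infty\quad\text{as }\varepsilon\downarrow0,\tag{3.1}$$
*and such that, for all $r,h>0$, the set $E(r,h):=\{t\in(r,1]:\mu(t)>k(t)\kappa(h)\}$ satisfies*
$$\int_{E(r,h)}\mu\,dt\le4\bar\sigma(h/r).\tag{3.2}$$

PROOF. If $q=1$, take $\mu(t)=1/t$ and $k(t)=1/\omega(t)$. Then $k/\mu=1/\kappa\to0$ as $t\downarrow0$, which gives (3.1). Also $E(r,h)\subset(r,h)$, so the integral in (3.2) is at most $\log^+(h/r)\le h/r$.

Let $q>1$ and put $Q:=\kappa^{q'}$. For integers $0\le i<j$ define
$$c(i,j):=\inf_{h>0}\big[\bar\sigma(2^jh)+2^{-i}Q(h)\big].$$
This is nondecreasing in $j$. It tends to infinity with $j$, since it is at least $\min\{\bar\sigma(2^{j/2}),\,2^{-i}Q(2^{-j/2})\}$.

Give a chain of integers $0=i_0<\dots<i_m=j$ the cost $\sum_lc(i_l,i_{l+1})$. Let $d(j)$ be the least cost of a chain ending at $j$, with $d(0)=0$. Shortening or deleting the last step of a chain shows that $d$ is nondecreasing. Also
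$$d(j)-d(i)\le c(i,j)\qquad(i<j).\tag{3.3}$$

We claim that $d(j)\to\infty$. Suppose instead that $d\le D$. The chains of cost at most $D$ then form an infinite, finitely branching tree. By König's lemma there is an infinite chain $(i_l)$ of finite cost. With $r_l:=2^{-i_l}$, there are thus $g_l>0$ such that
$$\sum_{l\ge0}\big[\bar\sigma(g_l/r_{l+1})+r_lQ(g_l)\big]<\infty .$$
In particular $g_l/r_{l+1}\to0$. The numbers $h_l:=\min(g_0,\dots,g_l)$ are nonincreasing and tend to zero. For large $l$ we have $\sigma(h_l/r_{l+1})\le\bar\sigma(g_l/r_{l+1})$. Moreover
$$r_lQ(h_l)\le\sum_{m\le l}2^{m-l}r_mQ(g_m),$$
which is summable in $l$. So (1.1) holds, a contradiction. This proves the claim.

Put $\mu_j:=\min\{1,d(j)-d(j-1)\}$ for $j\ge1$, so that $\sum\mu_j=\infty$. Define
$$\mu:=2^j\mu_j\ \text{ on }I_j:=(2^{-j},2^{1-j}],\qquad k:=4\mu^{1/q},$$
with $k:=4$ if $q=\infty$. Then $\mu(t)\le2/t$. Since $\|k\|_{L^q(\varepsilon,1)}=4(\int_\varepsilon^1\mu)^{1/q}$, (3.1) holds.

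Suppose that $E(r,h)$ is nonempty. On this set $\mu>4Q(h)$. Let $i$ and $j$ be the least and greatest indices of the intervals $I_l$ which meet it. Then
$$4\cdot2^{-i}Q(h)<\mu_i\le c(i-1,i)\le\bar\sigma(2^ih)+2^{1-i}Q(h),$$
so that $2^{1-i}Q(h)<\bar\sigma(2^ih)$. By (3.3),
$$\int_{E(r,h)}\mu\,dt\le d(j)-d(i-1)\le\bar\sigma(2^jh)+2^{1-i}Q(h)\le2\bar\sigma(2^jh).$$
Since $2^j<2/r$, (3.2) follows. $\square$

The estimate (3.2) implies an inequality of Hardy type.

**LEMMA 3.2.** *For every arc $U:[0,1]\to R$ with $U(0)=0$, and every $\varepsilon\in(0,1)$,*
$$\int_\varepsilon^1\mu|U|\,dt\le\int_\varepsilon^1k\,\omega(|U|)\,dt+128\int_0^1S(\dot U)\,dt.$$

PROOF. We may assume that $U\not\equiv0$. Let $M$ be the largest integer with $2^M\le\max|U|$. For integers $m\le M$, let $t_m>0$ be the first time at which $|U|=2^m$, and put $t_{M+1}:=1$. The intervals $[t_m,t_{m+1}]$, $m\le M$, cover the set where $U\ne0$.

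On $[t_m,t_{m+1}]$ we have $|U|\le2^{m+1}$, and hence $\omega(|U|)\ge\kappa(2^{m+1})|U|$. By (3.2),
$$\int_{t_m}^{t_{m+1}}\big(\mu|U|-k\,\omega(|U|)\big)^+dt\le2^{m+3}\,\bar\sigma(2^{m+1}/t_m)\le2^{m+5}\,\bar\sigma(2^{m-1}/t_m).$$
On the other hand, put $\ell:=t_m-t_{m-1}\le t_m$. Jensen's inequality gives
$$\int_{t_{m-1}}^{t_m}S(\dot U)\,dt\ge\ell\,S(2^{m-1}/\ell)\ge2^{m-2}\,\bar\sigma(2^{m-1}/t_m).$$
Compare the two estimates and sum over $m\le M$. $\square$

PROOF OF THEOREM 3.1. It suffices to treat $n=1$, since for $n>1$ one can add $(v_2^2+\dots+v_n^2)/2$ to the Lagrangian.

Let $\mu_\varepsilon(t)$ and $k_\varepsilon(t)$ equal $\mu(|t|)$ and $k(|t|)$ for $\varepsilon<|t|\le1$, and vanish elsewhere on $R$. Put
$$p_\varepsilon(t):=\int_{|t|}^\infty\mu_\varepsilon(s)\,ds.$$
Since $0\le p_\varepsilon(t)\le2\log^+(1/|t|)$, these functions are bounded in $L^2(R)$, uniformly in $\varepsilon$.

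Let $u$ be an arc on $[0,1]$ which vanishes at the endpoints and has $\dot u\in L^2$. Extend it by zero. For $\tau\in(0,1)$ put $U(t):=[u(\tau+t)-u(\tau-t)]/2$. Integration by parts gives
$$\int_Rp_\varepsilon(t-\tau)\dot u(t)\,dt=2\int_\varepsilon^1\mu U\,dt.$$
We have $\omega(|U(t)|)\le\omega(|u(\tau+t)|)+\omega(|u(\tau-t)|)$ and $2S(\dot U(t))\le S(\dot u(\tau+t))+S(\dot u(\tau-t))$. Lemma 3.2 therefore yields
$$\Big|\int_0^1p_\varepsilon(t-\tau)\dot u\,dt\Big|\le\int_0^1\big[2k_\varepsilon(t-\tau)\,\omega(|u|)+128\,S(\dot u)\big]\,dt.\tag{3.4}$$

Let $(\tau_i)_{i\ge1}$ be dense in $(0,1)$. By (3.1) we can choose $\varepsilon_i$ with $p_{\varepsilon_i}(0)\ge4^i(1+\|k_{\varepsilon_i}\|_q)$. Set
$$\lambda_i:=\frac{2^{-i}}{128(1+\|k_{\varepsilon_i}\|_q)},$$
$$p(t):=\sum_i\lambda_i\,p_{\varepsilon_i}(t-\tau_i),\qquad\bar k(t):=2\sum_i\lambda_i\,k_{\varepsilon_i}(t-\tau_i).$$
Then $p\in L^2$ and $\bar k\in L^q$; we redefine them to be zero on the null sets where they are infinite. Near $\tau_i$ we have $p\ge2^i/128$ a.e. Hence $p$ is essentially unbounded on every subinterval of $[0,1]$. Summing (3.4) gives
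$$\Big|\int_0^1p\,\dot u\,dt\Big|\le\int_0^1\big[\bar k\,\omega(|u|)+S(\dot u)\big]\,dt.\tag{3.5}$$

Put $w(t):=\int_0^tp$ and $S_0(\xi):=S(\xi)-\xi^2/2$, and define
$$L(t,x,v):=\tfrac12v^2+S_0(v-p(t))-S_0(p(t))+\bar k(t)\,\omega(|x-w(t)|).$$
The function $S_0$ is even, convex and $\sigma(1)$-Lipschitz. This gives (H1) and (H3), with $v_0=0$. Subadditivity of $\omega$ gives (H2). Away from the origin, $|S_0'(\eta)-S_0'(\eta')|\le2\sigma(|\eta-\eta'|)$ for $\eta\ne\eta'$. Together with $\xi^2\le|\xi|\sigma(|\xi|)/\sigma(1)$ for $0<|\xi|\le1$, this gives (H4).

We have $J(w)<\infty$. Every competitor of finite cost has the form $w+u$ with $u$ as above, and by (3.5)
$$J(w+u)-J(w)=\int_0^1\big[p\,\dot u+S(\dot u)+\bar k\,\omega(|u|)\big]\,dt\ge0.$$
So $w$ is a solution, and it is Lipschitz on no interval. $\square$

3.2. *A continuous Lagrangian.* The preceding example is only measurable in $t$. When no smoothness in $v$ is required, continuity in $t$ does not help.

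**THEOREM 3.2.** *Let $\kappa$ be unbounded. There are a strictly convex function $f:R\to R$, with $f(v)=v^2/2+O(|v|)$, and an arc $w$ on $[0,1]$, with $\dot w\in L^s$ for all $s<\infty$, such that $w$ is Lipschitz on no interval and solves* (P), *for its own endpoints, with*
$$L(t,x,v)=f(v)+2\,\omega(|x-w(t)|).$$
*In particular, if $\omega(h)=h\log(1/h)$ for small $h$, then $L$ is locally Hölder in $(t,x,v)$ with every exponent less than one.*

PROOF. The letters $\lambda,\nu$ denote positive rationals. Let $(\tau_i)_{i\ge1}$ be dense in $(0,1)$, and let $F_i$ be the finite set of integer multiples of $1/i!$ in $(0,i)$.

For each $i$ we choose positive weights $m_{i,\lambda}$, $\lambda\le i$. Write $\rho_{i,\lambda}:=\sum_{\lambda<\nu\le i}m_{i,\nu}$ and $g_{i,\lambda}:=(2\rho_{i,\lambda})^{1/2}$. We require
$$i\Big(2\sum_\lambda m_{i,\lambda}\Big)^{1/(i+1)}\le2^{-i},\qquad m_{i,\lambda}\,\kappa(g_{i,\lambda})\ge2^{i+1}\quad(\lambda\in F_i).\tag{3.6}$$
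To achieve this, cut $(0,i]$ at the points of $F_i$ into finitely many intervals, closed on the right. Assign the weights to these intervals from left to right, making the total on each sufficiently small in terms of the earlier choices. This is possible because $\kappa(0+)=\infty$.

Define on $R$, with $\sup\emptyset=0$,
$$\varphi_i(t):=\sup\{\lambda\le i:\ |t-\tau_i|\le\rho_{i,\lambda}+m_{i,\lambda}\},\qquad\varphi:=\sup_i\varphi_i .$$
By (3.6), $\|\varphi_i\|_s\le2^{-i}$ for $1\le s\le i+1$. Hence $\|\varphi\|_2\le1$, and $\varphi\in L^s$ for all finite $s$. Since $\varphi\ge i$ near $\tau_i$, the arc $w(t):=\int_0^t\varphi$ is Lipschitz on no subinterval of $[0,1]$.

Put
$$C_\lambda:=\sum_{i>\lambda}\frac2{m_{i,\lambda}\,\kappa(g_{i,\lambda})}.$$
By (3.6) each $C_\lambda$ is finite, and $C_\lambda\le2^{-\lambda}$ if $\lambda$ is an integer.

Let $u$ be an arc vanishing at $0$ and $1$, extended by zero. Fix $\lambda$ and put $D:=(\varphi+\dot u-\lambda)^+-(\varphi-\lambda)^+$. We claim that
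$$\int_RD\,dt\ge-C_\lambda\int_0^1\omega(|u|)\,dt.\tag{3.7}$$
Observe that $D\ge\dot u$ where $\varphi\ge\lambda$, that $D\ge0$ where $\varphi\le\lambda$, and that $D\ge-\varphi$ almost everywhere.

We drop $\lambda$ from the subscripts. For $i>\lambda$ let $Y_i:=[\tau_i-\rho_i,\tau_i+\rho_i]$. These intervals cover the set $\{\varphi>\lambda\}$. On the closed intervals of length $m_i$ adjoining $Y_i$ to the left and right, choose minimum points $\alpha_i$ and $\beta_i$ of $|u|$. Put $\eta_i:=\max(|u(\alpha_i)|,|u(\beta_i)|)$. Then $\varphi\ge\lambda$ on $[\alpha_i,\beta_i]$, and
$$m_i\,\omega(\eta_i)\le\int_0^1\omega(|u|)\,dt.\tag{3.8}$$

Let $E$ be the union of the intervals $[\alpha_i,\beta_i]$ for which $\eta_i\le g_i$. In any finite subunion, the components have their endpoints among the $\alpha_i$ and $\beta_i$, each used at most once. Passing to the limit, we obtain
$$\int_ED\,dt\ge\int_E\dot u\,dt\ge-2\sum_{\eta_i\le g_i}\eta_i .$$
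Outside $E$, the function $D$ can be negative only on those $Y_i$ for which $\eta_i>g_i$. By the Cauchy–Schwarz inequality, $\int_{Y_i}\varphi\le g_i$. Therefore
$$\int_RD\,dt\ge-2\sum_{i>\lambda}\min(\eta_i,g_i)\ge-2\sum_{i>\lambda}\frac{\omega(\eta_i)}{\kappa(g_i)},$$
where the last step uses the monotonicity of $\omega$ and $\kappa$. With (3.8), this proves (3.7).

Put $c_\lambda:=1$ for integer $\lambda$. For the other $\lambda$, choose $c_\lambda>0$ so that the sum of $c_\lambda(1+C_\lambda)$ over them is at most one. Then $\sum_\lambda c_\lambda C_\lambda\le2$. Define
$$f(v):=\sum_\lambda c_\lambda(|v|-\lambda)^+ .$$
This function has the stated growth. It is strictly convex, because its derivative jumps at every nonzero rational. Since $\varphi\ge0$ and $|\varphi+\dot u|\ge\varphi+\dot u$, summing (3.7) with the weights $c_\lambda$ gives
$$\int_0^1[f(\dot w+\dot u)-f(\dot w)]\,dt\ge-2\int_0^1\omega(|u|)\,dt.$$
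Thus $w$ is a solution. The final assertion holds because $f$ is locally Lipschitz, while $w$ and the specified $\omega$ are locally Hölder with every exponent less than one. $\square$

3.3. *Explicit forms of the condition.*

**PROPOSITION 3.1.** (a) *If $q=1$ or $\sigma(0+)>0$, then* (T) *holds if and only if $\kappa$ is bounded.*

(b) *If $\omega(h)=h^\alpha$ with $0<\alpha<1$, then* (T) *holds if and only if $\alpha q>1$ and*
$$\int_0^{1/2}\frac{\sigma(\delta)}{\delta\log(1/\delta)}\,d\delta<\infty.\tag{3.9}$$

(c) *If $q>1$ and $\sigma(\delta)=\delta^\beta$ with $0<\beta\le1$, then* (T) *holds if and only if*
$$\int_0^1\big(h\,\kappa(h)^{q'}\big)^{\beta/(1+\beta)}\,\frac{dh}h<\infty.\tag{3.10}$$

PROOF. Part (a) is immediate, so let $q>1$. Write $Q:=\kappa^{q'}$, $\delta_j:=h_{j-1}/r_j$ and $\varepsilon_j:=r_jQ(h_j)$. If (1.1) holds, then $\delta_j$, $\varepsilon_j$ and $r_j$ tend to zero. Hence
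$$h_{j-1}Q(h_j)=\delta_j\varepsilon_j\to0,\qquad\delta_j\ge h_{j-1}\ \text{ for large }j.\tag{3.11}$$

(b) Here $Q(h)=h^{-\nu}$ with $\nu:=(1-\alpha)q'$, and $\nu<1$ exactly when $\alpha q>1$. For any $c>0$ and $A>1$, the integral test shows that (3.9) is equivalent to $\sum_j\sigma(\exp(-cA^j))<\infty$.

Suppose that (1.1) holds. Then $h_j^{1-\nu}\le h_{j-1}Q(h_j)\to0$, so $\nu<1$. By (3.11), $h_j\ge h_{j-1}^{1/\nu}$ for large $j$. Hence $\delta_j\ge\exp(-c\nu^{-j})$ for some $c>0$ and all large $j$, and (3.9) follows.

Conversely, suppose that $\nu<1$ and that (3.9) holds. Choose $1<A<1/\nu$ and put
$$\eta:=(1-A\nu)/2,\qquad h_j:=\exp(-A^j),\qquad r_j:=h_{j-1}^{1-\eta}.$$
Then $\delta_j=\varepsilon_j=h_{j-1}^\eta$, and (1.1) holds.

(c) If $\kappa$ is bounded, both conditions hold. Otherwise put $\theta:=\beta/(1+\beta)$. If (1.1) holds, then
$$\theta\int_{h_j}^{h_{j-1}}(hQ(h))^\theta\,\frac{dh}h\le(h_{j-1}Q(h_j))^\theta=(\delta_j^\beta)^{1-\theta}\varepsilon_j^\theta\le\delta_j^\beta+\varepsilon_j,$$
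and summation gives (3.10).

Conversely, take $h_j:=2^{-j}$, put $s_j:=h_{j-1}Q(h_j)$, and choose $r_j$ so that $\delta_j=s_j^{1/(1+\beta)}$. Then $\sigma(\delta_j)=\varepsilon_j=s_j^\theta$. Since $hQ(h)\ge s_j/4$ on $[h_{j+1},h_j]$, (3.10) implies (1.1). $\square$

For example, let $\omega(h)=h^\alpha$ with $1/q<\alpha<1$, and let $\sigma(\delta)=(\log\log(1/\delta))^{-s}$ near zero, where $s>0$. Partial regularity then holds throughout the class (H1)–(H4) precisely when $s>1$.

## 4. Lagrangians with a modulus of continuity in time.

Reparametrization is a standard way to avoid regularity assumptions in $x$; see [1, 9] for autonomous problems and [3] for a Lipschitz-type condition in $t$. Because Theorem 2.1 allows measurable dependence on the independent variable and a general set $V$, it can be applied to the reparametrized problem. We make no claim of sharpness here.

**PROPOSITION 4.1.** *Let $L:[a,b]\times R^n\times R^n\to R$ be Borel, bounded on bounded sets, and superlinear in $v$ uniformly for bounded $(t,x)$. Suppose that on each bounded set*
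$$|L(t,x,v)-L(t',x,v)|\le C\,\omega(|t-t'|).$$
*If $\kappa$ is unbounded, suppose also that $(\infty,\omega,\sigma)$ satisfies* (T), *and that $L_v$ exists and has modulus of continuity $C\sigma$ in $v$ on each bounded set. Then every solution $x$ of* (P) *is Lipschitz near each point $\tau$ satisfying* (2.1) *with $V=R^n$. In particular, $x$ is locally Lipschitz on a relatively open set of full measure.*

PROOF. Put $\psi(t):=\int_a^t(1+|\dot x|)$. Let $T_0:[0,\psi(b)]\to[a,b]$ be its inverse, and let $X:=x\circ T_0$. Both $T_0$ and $X$ are Lipschitz. Choose Borel representatives of their derivatives with $0<T_0'\le1$ and $|X'|=1-T_0'$. Let $\chi$ be the indicator function of $\{T_0'\ge1/2\}$.

Extend $L$ to all real $t$ by its values at the nearest endpoint. For $T\in R$ and $w>0$ define
$$\hat L(r,T,w):=wL\big(T,X(r),X'(r)/w\big)+\big((w-1)^+\big)^2+\chi(r)\big((1/w-2)^+\big)^2 .$$
This is a scalar Lagrangian with state $T$ and velocity set $(0,\infty)$. Its last two terms vanish at $w=T_0'(r)$.

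Let $T$ be an arc from $a$ to $b$ with $T'>0$ a.e. Its inverse is absolutely continuous, so $y:=X\circ T^{-1}$ is an arc with the endpoints of $x$. A change of variables gives
$$\int_0^{\psi(b)}\hat L(r,T,T')\,dr\ge J(y)\ge J(x),$$
with equality throughout for $T=T_0$. Hence $T_0$ is a minimizer for $\hat L$.

Hypotheses (H1) and (H2), with $q=\infty$, are immediate for $\hat L$. To verify (H3), note that $L$ is bounded below for $x$ in the range of $X$. As $w\to\infty$, the second term of $\hat L$ therefore gives uniform superlinear growth. As $w\downarrow0$, the third term forces $\hat L\to\infty$ uniformly where $\chi=1$. Where $\chi=0$ we have $|X'|>1/2$, and the first term tends uniformly to infinity by the superlinearity of $L$.

If $\kappa$ is unbounded we also need (H4). The $w$-derivative of the first term of $\hat L$ is $L-v\cdot L_v$, evaluated at $v=X'/w$. On compact subsets of $(0,\infty)$ it has modulus of continuity $C'\sigma$. The other two terms have locally Lipschitz derivatives. So (H4) holds.

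Finally, compare $x$ on $[s_i,t_i]$ with its chord, whose slope is bounded by (2.1). Since $L\ge|v|-\mathrm{const}$ along $x$, we obtain $\psi(t_i)-\psi(s_i)\le C''(t_i-s_i)$. The difference quotients of $T_0$ over $[\psi(s_i),\psi(t_i)]$ thus lie in $[1/C'',1]$, and a subsequence converges in $(0,\infty)$.

By Theorem 2.1, $T_0'$ is essentially bounded away from zero near $\psi(\tau)$. Since $T_0'\circ\psi=1/(1+|\dot x|)$ a.e., $\dot x$ is essentially bounded near $\tau$. $\square$
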